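# The Price of a Passive Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the computing-with-the-cloud model of Afek, Giladi and Patt-Shamir, $n$ processing nodes share a cloud node that reads and writes ranges of files but cannot compute. We ask how many rounds this inability costs. Let $Z_{\max}$ be the time the slowest node needs to upload one $s$-bit operand. Consider any symmetric network with polylogarithmic local degrees, local links of more than $\log n$ bits, and cloud links of between $n^{\varepsilon}$ and $s$ bits. If the cloud could add, the bitwise sum of all inputs would take $\Theta(Z_{\max})$ rounds. We show that with a passive cloud it takes $\Theta(Z_{\max}+\log\log n)$ rounds. The lower bound allows randomization, adaptive addressing and arbitrary coding. The previous upper bounds were $O(Z_{\max}\log^2 n)$ for networks with fat links and $O(Z_{\max}+\log n)$ for the wheel.

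We also consider the product of $n$ ordered matrices of dimension at least $n^{\varepsilon}$ in the wheel. We reduce its time from $O(Z_{\max}\log n)$ to $O(Z_{\max}+\log n/\log\log n)$, and show that this improvement is impossible for algorithms that treat the operands as opaque strings.

## 1 Introduction

A storage service will keep two files for us, but it will not add them. Afek, Giladi and Patt-Shamir [1] made this passivity the defining feature of their *computing with the cloud* (CWC) model. Its central task is *combining*: each processing node holds an operand, and the product of all operands must end up in the cloud.

All combining algorithms in [1] end in the same way. Partial results are multiplied two at a time, along a binary tree whose values pass through the cloud. The depth of this tree appears in the running time, as an additive term at best and usually as a factor. A cloud that could compute would need no such tree. This suggests a question that, to our knowledge, has not been asked: *how many rounds are really lost because the cloud is passive?*

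For example, suppose that there are no local links, and that every node has an $n$-bit vector and a cloud link of bandwidth $n$. An active cloud would have the bitwise sum after one round. With a passive cloud a node can fetch only one vector's worth of bits per round, so $\log n$ rounds may seem unavoidable. However, one read can span many short writes, and every level of the tree leaves more nodes idle to make such writes. We show that the right answer is $\Theta(\log\log n)$, and that the same additive term is the price of passivity in a wide class of networks.

### 1.1 Model Specification

We use the model of [1] with one cloud node $v_c$ and $n$ processing nodes. *Local links* join processing nodes, and *cloud links* join some processing nodes to $v_c$. Each link $e$ has an integer bandwidth $w(e)$. The network is *symmetric* if $w(u,v)=w(v,u)$ for all $u,v$. The topology is known, and local computation is free.

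In each round a node receives what was sent to it in the previous round, computes, and sends up to $w(e)$ bits on each local link $e$. It may also issue one request on its cloud link $e$, to read or write a contiguous range of at most $w(e)$ bits of a file. Reads may overlap. A location being written may not be accessed by another request in the same round. Locations initially hold $0$. As in [1], the metadata of a request is not charged, but must fit within the bandwidth.

**Discussion.** It matters that requests address ranges. Our algorithms issue one request per node per round. Our lower bound tolerates polylogarithmically many, but not an unlimited number.

### 1.2 Problems Considered and Main Results

We study two tasks from [1].

- **cComb.** Node $i$ holds an $s$-bit operand $S_i$. Write $S_1\otimes\cdots\otimes S_n$ to the cloud, where $\otimes$ is associative and has a unit.
- **cCast.** Deliver an $s$-bit file from the cloud to all nodes.

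An operator is *modular* if operands consist of $k$ *grains* of $g=s/k$ bits and $\otimes$ acts on each grain separately. Otherwise it is *holistic*. Bitwise addition (XOR) is modular with $g=1$, and matrix multiplication is holistic.

A *fat-links* network is a symmetric network whose local links have bandwidth at least $s$. A *wheel* is a symmetric network whose local links form a ring, in the order of the operands.

Let $Z_{\max}$ be the least $T$ such that every node, on its own, has a dynamic flow of value $s$ and horizon $T$ to the cloud. We assume it is finite. In fat-links networks and wheels it agrees, up to a constant factor, with the parameter of the same name in [1].

If there are $2^{\Omega(s)}$ possible operands, cComb takes $\Omega(Z_{\max})$ rounds, even with an active cloud. The argument is that of [1]. Give the unit to all nodes but $i$. Then $\Omega(s)$ bits must cross every cut between $i$ and the cloud in the time-expanded network, so there is a flow of value $\Omega(s)$, which can be repeated $O(1)$ times. In symmetric networks the same bound holds for cCast.

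Logarithms are binary, $\varepsilon>0$ is a constant, and we write
$$\Phi(n,b)=\log\log n+\frac{\log n}{\log 2b}.$$
Thus $\Phi(n,b)=\Theta(\log\log n)$ when $b\ge n^{\varepsilon}$.

**Vector addition.** In every symmetric network whose links have more than $\log n$ bits, and whose cloud links have at least $b\le s$ bits, XOR takes $O(Z_{\max}+\Phi(n,b))$ rounds (Theorem 3.1). In these networks cCast takes $\Theta(Z_{\max})$ rounds (Theorem 3.4). For both tasks, the bound in [1] is $O(Z_{\max}\log^2 n)$ and requires fat links.

**Lower bound.** In every network with polylogarithmic local degrees and cloud links of at most $s\cdot\mathrm{polylog}\,n$ bits, XOR takes $\Omega(\log\log n)$ rounds (Theorem 4.1). Together these results determine the complexity, network by network, up to a constant factor (Corollary 4.4).

**Special topologies.** Suppose that every link can carry a grain and every cloud link can carry $b\le k$ grains. Then $O(Z_{\max}+\Phi(n,b))$ rounds suffice for all commutative modular operators in fat-links networks (Theorem 3.5), and for all modular operators in the wheel (Theorem 5.3).

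In any wheel, matrices of dimension at least $n^{\varepsilon}$ can be multiplied in $O(Z_{\max}+\log n/\log\log n)$ rounds (Theorem 5.4). This is optimal whenever $Z_{\max}\ge\log n/\log\log n$. In contrast, there are wheels in which every algorithm that does not look inside the operands needs $\Omega(Z_{\max}\log n)$ rounds (Theorem 5.7).

**Overview of techniques.** A local search finds node-disjoint *teams* that can all access the cloud at once, and that every other node can reach quickly. Network coding collects the inputs at the team leaders. Inside the cloud, idle nodes interleave pieces of operands, which squares the fan-in at every step. For the lower bound we show that long writes spread information slowly, while short writes carry too few bits about a typical input.

**Paper organization.** Sec. 2 treats combining inside the cloud, and Sec. 3 treats symmetric networks. Sec. 4 proves the lower bound. Sec. 5 concerns the wheel, Sec. 6 gives an application, and Sec. 7 lists open problems.

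### 1.3 Related Work

The closest work is [1], whose lower bounds for combining are all $\Omega(Z_{\max})$. Chattopadhyay, Langberg, Li and Rudra [2] determine the round complexity of several functions on arbitrary undirected networks, up to polylogarithmic factors, when all nodes compute. Yang [3] studies collective operations with switches that may be unable to merge data, in the limit where latency is ignored.

Summing at an *active* sink is dual to multicast; see Rai and Dey [4] and the references there. Lemma 3.3 is this known fact, proved by the algebraic method of Koetter and Médard [5]. Following one terminal's path and then another's backwards, as we do in Lemma 3.2, is an idea used by Chuzhoy and Khanna [6].

Shared memory with contiguous accesses appears in the Block PRAM [7]. When a read returns a single cell, exclusive writes force logarithmic time [8]. Lemma 4.2 is a routine adaptation of the degree method developed for that setting [9]. Squaring the fan-in as processors become idle is Valiant's idea for finding a maximum [10]. Spending exponentially many processors on a larger fan-in is also standard; Parberry [11] obtains time $O(\log n/\log\log n)$ for a fixed finite semigroup, using concurrent writes. The growing thresholds in Lemma 4.3 are in the spirit of lower bounds for superconcentrators of bounded depth [12].

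## 2 Modular Combining Inside the Cloud

In this section the operands are already stored in the cloud, and local links are not used. Bandwidth is counted in whole grains. A *team* is a set of processing nodes, and its bandwidth is the total bandwidth of their cloud links.

**Theorem 2.1.** *Let $\otimes$ be modular with $k$ grains, not necessarily commutative, and let $m$ operands be stored in the cloud. Suppose that there are $m$ disjoint teams, each of bandwidth at least $k/Y$ for an integer $Y\ge1$. Suppose also that every cloud link carries at least $b$ grains, where $1\le b\le k$. Then the product can be computed in $O(Y+\Phi(n,b))$ rounds.*

We first treat the case in which one node can read a whole operand.

**Lemma 2.2.** *Let $\beta$ be a power of two. Then $m$ operands of $\beta$ grains, stored in the cloud, can be combined by $4m$ nodes of bandwidth $\beta$ in $O(\Phi(4m,\beta))$ rounds.*

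**Proof:** If $\beta=1$, use a binary tree. Otherwise, pad the sequence with units to length $\hat m<2m$, a power of two, and use $N=2\hat m$ nodes. While $\mu>1$ operands remain, run Algorithm 1 with $K=\min\{N/\mu,\beta,\mu\}$, which is a power of two.

> **Algorithm 1: one step with fan-in $K$.**
> 1. Divide the operands into groups of $K$ consecutive ones. Cut each operand into $K$ pieces of $\beta/K$ grains.
> 2. For each group $G$ and all $j,p\le K$, one node reads piece $p$ of the $j$-th operand of $G$. It writes that piece in the $j$-th position of a new file $F_{G,p}$.
> 3. For each $G$ and $p$, one node reads all $\beta$ grains of $F_{G,p}$ and multiplies the $K$ pieces in order. It writes the result as piece $p$ of the product of $G$.

A step takes four rounds, uses at most $\mu K\le N$ nodes at a time, and has disjoint writes. Each step either finishes the computation, squares $N/\mu$, or multiplies $N/\mu$ by $\beta$. This ratio starts at $2$ and never exceeds $N$. Hence there are at most $1+\log\log N+\log N/\log\beta$ steps. ∎

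**Proof of Theorem 2.1:** The cloud links may have very different bandwidths. We first reduce the number of operands until links of a single bandwidth class suffice. Let $C=\lceil\log(4nY)\rceil+1$ and $J=\lceil\log(64YC)\rceil$.

▶ *Low levels.* Cut the operands into at most $Y$ chunks of at most $\lceil k/Y\rceil$ grains. A team can multiply two corresponding chunks in three rounds: each member reads its own subrange of both chunks and writes the product of the two subranges.

Perform $J$ levels of the binary tree in this way. Level $j$ has at most $m/2^{j-1}$ multiplications, so the $m$ teams finish it in $3\lceil Y/2^{j-1}\rceil$ rounds. The total is $O(Y+J)=O(Y+\log\log n)$. If $m\le2^J$ we are done. Otherwise the number of remaining operands is
$$m'=\lceil m/2^J\rceil\le \frac{m}{32YC}.$$

▶ *High levels.* Cap each bandwidth at $k$ and round it down to a power of two. Each team retains bandwidth at least $k/(2Y)$. Discard the links of bandwidth below $k/(4nY)$. Each team still retains at least $k/(4Y)$.

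At most $C$ bandwidth values remain. So for some value $\beta>b/2$, the number $N$ of nodes of bandwidth $\beta$ satisfies $N\beta\ge mk/(4YC)$.

Cut the operands into $\lceil k/\beta\rceil\le 2k/\beta$ slices of $\beta$ grains, padding the last slice. Since $N\beta/(2k)\ge m/(8YC)\ge4m'$, each slice can be given $4m'$ nodes of its own. Apply Lemma 2.2 to all slices in parallel, and write each result in its place in the output file. This takes $O(\Phi(n,b))$ rounds. ∎

## 3 Computing Sums in Symmetric Networks

**Theorem 3.1.** *In a symmetric network, cComb can be solved in $O(Z_{\max}+\Phi(n,b))$ rounds in each of the following cases.*

1. *The operator is XOR, all links have more than $\log n$ bits, and all cloud links have at least $b$ bits, where $1\le b\le s$.*
2. *The operator is addition in $\mathbb F^k$ for a finite field with $|\mathbb F|>n$, all links carry at least one element, and all cloud links carry at least $b$ elements, where $1\le b\le k$.*

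The proof reduces the problem to Theorem 2.1 in $O(Z_{\max})$ rounds.

### 3.1 Leaders and Teams

Fix an integer $g\ge1$ such that all links have at least $g$ bits. Call $g$ bits a *symbol*, and let $k=\lceil s/g\rceil$ and $Z=2Z_{\max}$.

A link of bandwidth $w$ carries $\lfloor w/g\rfloor\ge w/(2g)$ symbols. By integrality of flows, each node can therefore send at least $s/(2g)$ whole symbols to the cloud in $Z_{\max}$ rounds, and $k$ symbols in $Z$ rounds. Fix such a schedule for each node $i$. Let $\mathcal P_i$ be its set of $k$ *routes*, the timed walks that the symbols follow from $i$ until they first reach the cloud.

**Lemma 3.2.** *There is a nonempty set $L$ of leaders, each contained in its own team, with the following properties.*

*(a) The teams are disjoint, and each has bandwidth at least $k/(2Z)$ symbols. All leaders can simultaneously write, or read, a file of $k$ symbols each in $O(Z)$ rounds.*

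*(b) Every node, on its own, can send a total of $k$ symbols to the leaders in $8Z$ rounds, using local links only.*

**Proof:** Two routes *conflict* if they visit a common processing node, at any times. A *configuration* consists of a set $L$ of nodes and subsets $\mathcal Q_\ell\subseteq\mathcal P_\ell$ for $\ell\in L$, such that routes of different leaders do not conflict. Its *value* is
$$\sum_{\ell\in L}\left(|\mathcal Q_\ell|-k/2\right).$$
Take a configuration of maximum value. The team of $\ell$ is the set of processing nodes on the routes of $\mathcal Q_\ell$.

We have $|\mathcal Q_\ell|\ge k/2$, since otherwise deleting $\ell$ would increase the value. These routes cross the cloud links of the team within $Z$ rounds, which gives the bound on its bandwidth. By using them twice, $\ell$ writes $k$ symbols. It assigns consecutive positions to the routes that use the same cloud link in the same round, so all requests are contiguous. Reversing time gives a schedule for reading. This proves (a).

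Claim (b) is trivial for a leader, so let $i\notin L$. Take a maximal matching of conflicting pairs between $\mathcal P_i$ and $\mathcal Q=\bigcup_\ell\mathcal Q_\ell$, and let $\mu$ be its size. No unmatched route of $\mathcal P_i$ conflicts with an unmatched route of $\mathcal Q$. So we obtain a configuration by deleting the matched routes from $\mathcal Q$ and making $i$ a leader with its unmatched routes. The value changes by
$$-\mu+(k-\mu)-k/2=k/2-2\mu .$$
By maximality, $\mu\ge k/4$. In particular $L$ is nonempty.

For each matched pair $(P,Q)$, choose a common node $u$. In the first $Z$ rounds, a symbol follows $P$ from $i$ to $u$ and waits there. In the next $Z$ rounds, it follows the time reversal of $Q$ from $u$ to the leader of $Q$.

The first part respects the bandwidths because $\mathcal P_i$ does. The second part does because the matched routes of $\mathcal Q$ are distinct, the teams are disjoint, and the links are symmetric. Four repetitions prove (b). ∎

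▶ *Remark.* The proof uses only that neither of two local moves increases the value. Starting from the empty configuration, such a local optimum is reached within $nk$ moves.

### 3.2 Collecting the Inputs

Lemma 3.2(b) serves one node at a time. Linear coding serves all nodes at once.

**Lemma 3.3.** *Let $\mathbb F$ be a field with $n<|\mathbb F|\le2^g$, and let node $i$ hold $x_i\in\mathbb F^k$. In $8Z$ rounds, the leaders can obtain vectors $y_\ell\in\mathbb F^k$ with $\sum_\ell y_\ell=\sum_i x_i$.*

**Proof:** Build an acyclic graph with a sink $v^*$, and a vertex $(v,t)$ for each processing node $v$ and $0\le t\le8Z$. It has the following arcs:

- $\lfloor w(u,v)/g\rfloor$ arcs from $(u,t-1)$ to $(v,t)$, for each local link $(u,v)$;
- $k$ arcs from $(v,t-1)$ to $(v,t)$;
- $k$ arcs from $(\ell,8Z)$ to $v^*$, for each leader $\ell$;
- $k$ input arcs entering each $(i,0)$, and $k$ output arcs leaving $v^*$.

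By Lemma 3.2(b), the input arcs of each node are joined to the output arcs by $k$ arc-disjoint paths.

Let each non-input arc carry a linear combination of the arcs entering its tail, with indeterminate coefficients. If node $i$ feeds in the vector $u_i$, the output is $\sum_iM_iu_i$ for some $k\times k$ matrices $M_i$ of polynomials. Setting the coefficients to $1$ along the paths of $i$, and to $0$ elsewhere, makes $M_i$ a permutation matrix. So $\det M_i$ is a nonzero polynomial.

A path uses any coefficient $\xi$ at most once. Hence $M_i=M'+\xi\,pq^{\top}$, where the matrix $M'$ and the vectors $p,q$ do not involve $\xi$, and $\det M_i$ has degree at most one in $\xi$. Therefore $\prod_i\det M_i$ has degree at most $n<|\mathbb F|$ in each variable, and some choice of coefficients in $\mathbb F$ makes all $M_i$ invertible.

Let node $i$ feed in $u_i=M_i^{-1}x_i$. The output is then $\sum_ix_i$, and it is a linear function of the arcs entering $v^*$. Let $y_\ell$ be the contribution of the arcs that come from $\ell$. ∎

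**Proof of Theorem 3.1:** In case 2, take $g=\lceil\log|\mathbb F|\rceil$. Apply Lemma 3.3, and let the leaders write the vectors $y_\ell$ to the cloud. Then apply Theorem 2.1 to their teams, with $Y=2Z$.

In case 1, take $g=\lceil\log(n+1)\rceil$ and pad the inputs with zeros. XOR is then addition of vectors over $GF(2^g)$. Proceed in the same way, but discard the padding and use single bits as the grains in Theorem 2.1. Each team has bandwidth at least $gk/(2Z)\ge s/(2Z)$ bits. ∎

### 3.3 Cloudcast and Fat Links

**Theorem 3.4.** *In a symmetric network whose links have more than $\log n$ bits, cCast takes $\Theta(Z_{\max})$ rounds.*

**Proof:** Take $g=\lceil\log(n+1)\rceil$, and let all leaders read the file. We use the multicast theorem [5]: if a source in an acyclic graph has $k$ arc-disjoint paths to each of $n$ sinks, and $|\mathbb F|>n$, then a linear code over $\mathbb F$ delivers $k$ symbols to all the sinks. Apply it over $GF(2^g)$ to the reverse of the graph in Lemma 3.3, with source $v^*$. Each leader computes for itself the symbols that $v^*$ would send to it. ∎

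**Theorem 3.5.** *In a fat-links network, cComb with any commutative operator takes $O(Z_{\max}\log n)$ rounds. If the operator is also modular with $k$ grains, and all cloud links carry at least $b$ grains, $1\le b\le k$, it takes $O(Z_{\max}+\Phi(n,b))$ rounds.*

**Proof:** Apply Lemma 3.2, with bits as symbols for the first claim and grains as symbols for the second. Every node is within $O(Z)$ hops of a leader. A convergecast on a BFS forest rooted at $L$ therefore leaves one operand at each leader after $O(Z)$ rounds. The leaders write these to the cloud. For the first claim they evaluate a binary tree, at $O(Z)$ rounds per level. For the second claim apply Theorem 2.1. ∎

## 4 The Lower Bound

In this section the network need not be symmetric, and local links may have unlimited bandwidth. Algorithms may be randomized, with error probability at most $1/3$, but they must always respect exclusive writes. The addresses, lengths and contents of requests may depend arbitrarily on what a node has seen.

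**Theorem 4.1.** *Suppose that some set $H$ of operands forms a nontrivial group of order $2^{\Omega(s)}$ under $\otimes$. Suppose that every node has at most $\mathrm{polylog}\,n$ local neighbors, and that all cloud links have at most $b'\le s\cdot\mathrm{polylog}\,n$ bits. Then cComb requires*
$$\Omega\left(\log\log n+\frac{\log n}{\log(b'\log n)}\right)$$
*rounds, even if each node may issue $\mathrm{polylog}\,n$ requests of $b'$ bits per round.*

The assumption on $\otimes$ holds for vector addition. It also holds for multiplication of matrices of dimension at least two over a finite field, with $H$ the invertible matrices.

Fix an algorithm that runs in $T$ rounds, and let $h=\log|H|$. Let $D\ge2$ be an integer that bounds the local degrees, the number of requests per node per round, and $\max\{s,b'\}/h$. The *view* of a node in round $t$ consists of its input and everything it has received up to that round. The first lemma handles narrow cloud links.

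**Lemma 4.2.** $T=\Omega(\log n/\log(Db'))$.

**Proof:** Let $e$ be the identity of $H$, and fix $a\in H\setminus\{e\}$. For $\xi\in\{0,1\}^n$, give node $i$ the input $a$ if $\xi_i=1$ and $e$ otherwise. Fix the coins, and let $\delta_t=(1+D+2Db')^{t-1}$. We claim the following bounds on degrees, as real polynomials in $\xi$.

- The indicator of any event determined by one view in round $t$ has degree at most $\delta_t$.
- The bit in any cloud location after round $t$ has degree at most $2\delta_t$.

The first claim is clear for $t=1$. Since writes are exclusive, the bit in a location after round $t$ equals
$$\sum_v[v\text{ writes }1\text{ there}]+\Big(1-\sum_v[v\text{ writes there}]\Big)\cdot(\text{previous bit}).$$
This has degree at most $\delta_t+2\delta_{t-1}\le2\delta_t$.

The view of $v$ in round $t+1$ is determined by at most $1+D$ views in round $t$, and by at most $Db'$ locations whose addresses depend only on the view of $v$ in round $t$. So the indicator of an event determined by it is a sum of products, each of degree at most $(1+D+2Db')\delta_t$. This proves the claims.

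Choose an output bit on which $a$ and $e$ differ. Let $p(\xi)$ be the probability, over the coins, that this bit agrees with $a$. Then $p$ has degree at most $2\delta_T$. It maps $\{0,1\}^n$ to $[0,1]$, is at most $1/3$ at the origin, and is at least $2/3$ at each unit vector. Every such polynomial has degree $\Omega(\sqrt n)$, by the symmetrization argument of Nisan and Szegedy [13]. ∎

The second lemma handles long operands.

**Lemma 4.3.** *Suppose $h\ge8$, and let $W=\lfloor Dh\rfloor$ and $\Lambda=200T^2D^3$. For an absolute constant $c>0$,*
$$\Lambda^{2^{T+1}}\ \ge\ c\cdot\min\left\{n,\ \frac{h}{DT\log(nTDW)}\right\}.$$

**Proof:** Choose the inputs independently and uniformly from $H$. Fix the coins so that the output is correct with probability at least $2/3$. Add an *observer*, with no input and no local links, that reads the $s$ output bits in round $T+1$. Every request has length at most $W$.

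▶ *Long writes spread information slowly.* Let $\lambda=100TD^2$, $K_1=1$ and $K_{t+1}=\Lambda K_t^2$. A write in round $t$ is *long* if its length is at least $W/(\lambda K_t)$, and *short* otherwise.

In a given execution, define sets $A_t(v)$ of processing nodes as follows. Initially $A_1(v)=\{v\}$, except that the set of the observer is empty. The set $A_{t+1}(v)$ is the union of

- $A_t(v)$, and $A_t(u)$ for all local neighbors $u$ of $v$;
- $A_r(u)$ for every long write, issued by $u$ in a round $r<t$, that meets a range read by $v$ in round $t$. Overwritten writes are included.

The writes of round $r$ are disjoint, so one range meets at most $\lambda K_r+2$ long ones. By induction,
$$|A_{t+1}(v)|\le(D+1)K_t+DT(\lambda K_t+2)K_t\le K_{t+1}.$$

Now choose a processing node $i$ uniformly and independently of the inputs. Call a pair $(v,t)$ *tainted* if $i\in A_t(v)$, and *clean* otherwise. A node that becomes tainted stays tainted. The expected number of processing nodes tainted in round $t$ is at most $K_t$.

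Put $K=K_{T+2}\le\Lambda^{2^{T+1}}$. The observer is tainted in round $T+2$ with probability at most $K/n$.

▶ *Short writes carry few bits.* The expected total length of the short writes issued by tainted pairs is at most
$$\sum_{t=1}^TK_t\cdot D\cdot\frac{W}{\lambda K_t}=\frac{TDW}{\lambda}\le\frac h{100}.$$

▶ *Encoding $S_i$.* Form a description with two kinds of records.

1. For every processing node that becomes tainted, record its name and its first tainted round.
2. For every short write by a tainted pair that meets a later read by a clean pair, record its round, length and content. Record also the first such read (its node, round and request number), and the offset of the write relative to that read.

Offsets lie in $[-W,W]$. So, apart from the content of the write, a record takes $O(\log(nTDW))$ bits. The expected number of records is at most $K(1+DT)$.

Given $i$, the other inputs and the description, a decoder can compute the views of all clean pairs, round by round. Indeed, suppose $(v,t+1)$ is clean. Then $v$ and its neighbors are clean in round $t$, so their messages and requests are known.

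Consider an earlier write that meets a range read by $v$ in round $t$. If a clean pair issued it, the decoder has already simulated it. Otherwise it is short, by the definition of $A_{t+1}(v)$. It then has a record, which locates it relative to a read whose address the decoder already knows. The decoder thus knows all earlier writes that meet the range, and their order, so it can compute the reply.

If the observer stays clean and the output is correct, the decoder learns $S_1\otimes\cdots\otimes S_n$. Since $H$ is a group, it recovers $S_i$.

▶ *Counting.* Suppose the lemma fails with a sufficiently small $c$. Then $K\le n/100$, and the expected length of the description is at most $h/50$. By Markov's inequality, $S_i$ is recovered from a description of at most $h/2$ bits with probability at least $2/3-1/100-1/25>1/2$.

On the other hand, given $i$ and the other inputs, $S_i$ is uniform over $2^h$ values. There are fewer than $2^{h/2+1}$ such descriptions, so this probability is at most $2^{1-h/2}\le1/8$. This is a contradiction. ∎

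**Proof of Theorem 4.1:** We may take $D=\mathrm{polylog}\,n$ and assume $T\le\log n$. Lemma 4.2 gives the second term.

If $\log s<\sqrt{\log n}$, the same lemma gives $T=\Omega(\sqrt{\log n})$, which implies the first term. Otherwise the right-hand side in Lemma 4.3 is $2^{\Omega(\sqrt{\log n})}$, while $\log\Lambda=O(\log\log n)$. Hence $2^{T+1}=\Omega(\sqrt{\log n}/\log\log n)$, and $T=\Omega(\log\log n)$. ∎

Theorems 3.1 and 4.1, with the bound $\Omega(Z_{\max})$, give our main result.

**Corollary 4.4.** *Consider a symmetric network with polylogarithmic local degrees, in which all links have more than $\log n$ bits and all cloud links have at most $s$ bits. Let $b$ be the smallest cloud bandwidth.*

1. *If $b\ge n^\varepsilon$, then XOR takes $\Theta(Z_{\max}+\log\log n)$ rounds.*
2. *If all cloud bandwidths are at most $b^{O(1)}$, then XOR takes $\Theta(Z_{\max}+\Phi(n,b))$ rounds.*

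▶ *Remark.* An active cloud could itself be the sink in Lemma 3.3, using the routes $\mathcal P_i$. It would obtain the sum in $\Theta(Z_{\max})$ rounds. The additive term in Corollary 4.4 is therefore the price of passivity.

## 5 Non-Commutative Operators in the Wheel

### 5.1 Intervals and Modular Combining

Let $Y=4Z_{\max}$. The next lemma restates the cover by cloud intervals from [1, Sec. 4].

**Lemma 5.1.** *The nodes $1,\dots,n$ can be partitioned into consecutive segments $J_1,\dots,J_m$, contained in ring intervals $I_1,\dots,I_m$, such that each node lies in at most three intervals. Each interval has at most $Y$ nodes, total cloud bandwidth at least $s/Y$, and internal links of bandwidth at least $s/Y$.*

**Proof:** Consider a flow of $s$ bits from node $i$ to the cloud with horizon $Z_{\max}$. We may assume that the bits follow simple paths, possibly with waiting. At least $s/2$ of them travel zero or more hops in one direction, say clockwise.

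Take the shortest clockwise interval starting at $i$ in which at least $s/4$ of these bits leave for the cloud. More than $s/4$ bits cross each of its internal links. So this interval has the required size and bandwidths.

Choose a minimal cover of the ring from these $n$ intervals. Among any three intervals with a common node, one is covered by the other two, so each node lies in at most two. Cut the ring just before the first node of each interval. By minimality, each resulting segment lies in the interval that starts with it. Finally cut before node $1$, listing one interval twice if necessary. ∎

By time multiplexing we treat the intervals as disjoint, at a constant cost. A *task of size $\alpha$*, for $0<\alpha\le1$, reads a range of at most $\alpha s$ bits, applies any function to it, and writes a range of at most $\alpha s$ bits.

**Lemma 5.2.** *An interval can perform a task of size $\alpha$ in $O(1+Y\sqrt\alpha)$ rounds.*

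**Proof:** Let $\tau=\lceil Y\sqrt\alpha\rceil\le Y$. Cut the interval into at most $2Y/\tau$ parts of at most $\tau$ nodes. One part has cloud bandwidth at least $s\tau/(2Y^2)$. Its nodes read the range within $\lceil2\alpha Y^2/\tau\rceil\le2\tau$ rounds. They pipeline it to one of their number in $O(\tau+\alpha Y)=O(\tau)$ rounds. Writing is the reverse process. ∎

In the same way, any node of an interval can read or write a whole operand in $O(Y)$ rounds.

**Theorem 5.3.** *Let $\otimes$ be modular with $k$ grains. In a wheel whose links all carry at least one grain, and whose cloud links carry at least $b$ grains, $1\le b\le k$, cComb takes $O(Z_{\max}+\Phi(n,b))$ rounds.*

**Proof:** As in [1, Sec. 4.3], stream the grains along each segment, with every node multiplying in its own. The last node writes the result to the cloud. This takes $O(Y)$ rounds. Then apply Theorem 2.1 with the intervals as teams; each has bandwidth at least $k/(2Y)$ grains. ∎

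### 5.2 Matrix Multiplication

**Theorem 5.4.** *Let $\otimes$ be multiplication of $d\times d$ matrices over a finite semiring, where $d\ge n^\varepsilon$. In every wheel, cComb takes $O(Z_{\max}+\log n/\log\log n)$ rounds.*

Matrices are stored row by row. The theorem follows from the next two lemmas.

**Lemma 5.5.** *The products of all segments can be written to the cloud in $O(Y)$ rounds.*

**Proof:** We work in phases. In a phase, the nodes of a segment that hold a matrix are divided into groups of at most $d$ consecutive holders. The groups occupy disjoint paths. The first holder of a group streams its rows towards the last. Each further holder multiplies every arriving row, on the right, by its own matrix. Other nodes forward bits at once. The last holder ends with the product of the group.

Let $r=s/d$ be the length of a row, and let $\phi=\lceil s/Y\rceil$. If $\phi\ge r$, then $\lfloor\phi/r\rfloor$ rows advance together in each round, and the phase takes $O(Y+s/\phi)=O(Y)$ rounds.

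Otherwise a row is sent every $\lceil r/\phi\rceil\le2r/\phi$ rounds, and each holder delays the stream by that amount. The phase then takes $O(Y+dr/\phi)=O(Y)$ rounds.

After $\lceil1/\varepsilon\rceil$ phases each segment has one holder, which writes its matrix. ∎

**Lemma 5.6.** *The $m$ intervals can multiply $m$ matrices stored in the cloud in $O(Y+\log n/\log\log n)$ rounds.*

**Proof:** We maintain a real parameter $x$ such that at most $\lceil m/2^x\rceil$ matrices remain. A constant number of binary levels, at $O(Y)$ rounds each, makes $x$ a sufficiently large constant. For the same reason we may assume that $n$ is large.

While $2^x<m$, perform a *stage* with
$$K=\lfloor\sqrt x\rfloor,\qquad B=\lceil x\rceil^4,\qquad P=B^{K-1}.$$
Since $B^{2K}=2^{O(\sqrt x\log x)}$ and $x\le\log n$, we have $B^{2K}\le2^{x-1}$ and $B^K\le d$.

The stage multiplies groups of $K$ consecutive matrices $X_1,\dots,X_K$, padding the last group with identities. Divide the indices into $B$ nonempty consecutive blocks of size at most $2d/B$. Let $X[a]$ be the rows of $X$ in block $a$, and let $X[a,a']$ be their restriction to the columns in block $a'$. Then
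$$(X_1\cdots X_K)[a_1]=\sum_{a_2,\dots,a_K}X_1[a_1,a_2]\cdots X_{K-1}[a_{K-1},a_K]\,X_K[a_K].$$

The sum has $P$ terms, each with at least $d\ge P$ entries. Cut all its terms in the same way into $P$ consecutive pieces, each at most a $2/P$ fraction of a term. The stage consists of three batches of tasks.

1. For each tuple $\mathbf a=(a_1,\dots,a_K)$ and each $j\le K$, copy $X_j[a_j]$ to the $j$-th position of a file $F_{\mathbf a}$.
2. For each $\mathbf a$ and $p\le P$, read $F_{\mathbf a}$ and compute the term indexed by $\mathbf a$. Write its $p$-th piece in position $(a_2,\dots,a_K)$ of a file $F'_{a_1,p}$.
3. For each $a_1$ and $p\le P$, read $F'_{a_1,p}$ and add its $P$ pieces. Write the sum in its place in the product.

All writes are disjoint. There are at most $2m/2^x$ groups, and each has at most $B^{2K}\le2^{x-1}$ tasks per batch. So each interval performs at most one task per batch.

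The files $F_{\mathbf a}$ have at most $2Ks/B$ bits, and the files $F'_{a_1,p}$ have at most $4s/B$ bits. Every task therefore has size at most $2K/B=O(x^{-7/2})$. By Lemma 5.2, the stage takes $O(1+Yx^{-7/4})$ rounds.

A stage increases $x$ by $\log K\ge1$, so the terms $Yx^{-7/4}$ sum to $O(Y)$. At most $\sqrt{\log n}$ stages have $x<\sqrt{\log n}$. Each later stage increases $x$ by $\Omega(\log\log n)$. Hence there are $O(\log n/\log\log n)$ stages. ∎

For example, the introductory wheel of [1] has $s=n$, ring bandwidth $n$ and cloud bandwidth $\sqrt n$. There, the product of $n$ binary $\sqrt n\times\sqrt n$ matrices takes $\Theta(n^{1/4})$ rounds, the same order as uploading one of them.

### 5.3 Opaque Operands

The algorithm above computes on fragments of matrices. We now show that some such access to the operands is needed.

An algorithm is *opaque* if all data it transmits are verbatim bits of *partial products*. The inputs are partial products, and a node that holds all $s$ bits of two partial products may multiply them to create a new one. The *weight* of a partial product is the number of distinct inputs in it. The output must have weight $n$. The holistic algorithms of [1] are opaque.

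**Theorem 5.7.** *Consider a wheel whose cloud links all have bandwidth $b\le s$, and let $z=\sqrt{s/b}$. Every opaque algorithm takes at least $\frac z2\ln\frac n{2z}$ rounds. If the ring links have bandwidth at least $s$ and $z\le\sqrt n$, this is $\Omega(Z_{\max}\log n)$.*

**Proof:** Let $\omega(t)$ be the largest weight created by round $t$. We show by induction that $\omega(t)\le2ze^{2t/z}$.

Consider a product created at node $v$ in round $t$. Its *cone* consists of the pairs $(u,t-j)$ such that $u$ is within $j$ ring hops of $v$. Expand the product through all multiplications performed in the cone. The remaining factors are inputs of at most $2t$ nodes near $v$, and partial products that originate outside the cone.

All $s$ bits of each factor of the second kind have entered the cone. They can enter only in cloud replies, since a local message received in the cone was also sent in it. The replies received in the cone in round $t-j$ contain at most $(2j+1)b$ bits, taken from products of weight at most $\omega(t-j-1)$. Hence the weight of our product is at most
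$$2t+\frac1{z^2}\sum_{j=0}^{t-2}(2j+1)\,\omega(t-j-1).$$

We have $2t\le ze^{2t/z}$, and
$$\sum_{j\ge0}(2j+1)e^{-2(j+1)/z}\le\int_0^\infty2ye^{-2y/z}\,dy=\frac{z^2}{2}.$$
This completes the induction. An algorithm with $T$ rounds has $\omega(T)\ge n$, which gives the first claim. Under the further assumptions, $Z_{\max}=\Theta(z)$ by [1, Cor. 4.5]. ∎

## 6 An Application to Federated Learning

In the federated learning scheme of [1, Sec. 5.1], neighbors in a fat-links network exchange random masks in one round. The masked vectors in $\mathbb Z_M^k$ are then added using cComb. This operator is commutative and modular, with grains of $\lceil\log M\rceil$ bits, so Theorem 3.5 applies with no change to the masking.

**Corollary 6.1.** *In a fat-links network whose cloud links carry at least $b$ weights, $1\le b\le k$, an iteration of this scheme takes $O(Z_{\max}+\Phi(n,b))$ rounds.*

For $b\ge n^\varepsilon$ this is $O(Z_{\max}+\log\log n)$, compared with $O(Z_{\max}\log^2n)$ in [1].

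## 7 Conclusion and Open Problems

For bitwise addition in the networks of Corollary 4.4(1), passivity costs at most a constant factor plus an additive $\Theta(\log\log n)$ rounds. For products of large matrices in the wheel the cost is also additive, while opaque algorithms can lose a logarithmic factor. Three questions remain.

First, when $Z_{\max}$ is constant and cloud links have between $n^\varepsilon$ and $s$ bits, our bounds for matrix multiplication over a field are $\Omega(\log\log n)$ and $O(\log n/\log\log n)$. Which is closer to the truth?

Second, is there an associative operator that needs $\omega(Z_{\max}+\log n)$ rounds in the wheel for *all* algorithms? Theorem 5.7 covers only opaque ones.

Third, nodes of high degree, or with cloud links much wider than an operand, can play the part of an active cloud. What is the price of passivity in networks that have a few such nodes?
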